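# When Does One Curve Determine the Coefficient of the Functional Concurrent Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the coefficient of the model $Y=\beta X+\epsilon$ can be recovered without error from one fully observed pair $(X,Y)$. The law of $X$ is known, and the noise is only assumed to be continuous and independent of $X$. Suppose that $X$ is centred Gaussian, with a covariance comparable on an interval to a stationary one having a monotone spectral density $f$. We prove that one pair determines every continuous $\beta$ on that interval, whatever the noise, if and only if $\int_1^\infty (f(\xi)/\xi)^{1/3}d\xi=\infty$. Otherwise some bounded noise rules out any rate faster than $n^{-1/2}$. The same alternative, decided by a small ball constant, holds for every centred Gaussian covariate when $\beta$ is Hölder of order greater than $1/2$. For an arbitrary covariate, we characterize the pairs of coefficients that no noise can confuse. For a bounded constant coefficient, bounded noise, and $n$ Brownian curves seen at $N$ equally spaced points, the minimax error is of order $(n\log^3N)^{-1/2}$.

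**Keywords:** concurrent model; functional data; exact recovery; integral test; small ball probability.

## 1 Introduction

Functional Data Analysis treats each observed curve as a single object. One of its simplest regression models is the Functional Concurrent Model (FCM)

$$Y(t)=\beta(t)X(t)+\epsilon(t),\qquad t\in\mathbb R,\tag{1}$$

in which $\beta$ is unknown and the noise $\epsilon$ is not observed.

Manrique, Hilgert, Crambes and Mas (MHCM below) argue for a strictly functional treatment of (1) and propose the ridge estimator $\sum_iY_iX_i/(\sum_iX_i^2+\lambda_n)$; see also Manrique et al. [2018]. Their noise is any centred, integrable, continuous random function vanishing at infinity and independent of $X$. Yet their estimate at $t$ uses only the data at $t$. This raises a question: with so little known about the noise, how much can be gained from the whole curves? Could one curve be enough?

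Related results put more structure on the noise. For semimartingales, regression coefficients can be read from quadratic covariations (Barndorff-Nielsen and Shephard [2004]). For Gaussian noise of known covariance, a constant slope is determined when $X$ lies outside the reproducing kernel Hilbert space (RKHS) of the noise (Bolin and Wallin [2024]). The closest work is that of Datta and Stein [2025], on a constant slope between Gaussian fields, with extensions to some other classes of fields. On the line they recover the slope when the local variogram exponents satisfy $\alpha_X<\alpha_\epsilon+1$. For the usual covariance families this is sharp except at the boundary. They also allow some dependence between $X$ and $\epsilon$, which we do not.

Their condition points to Brownian roughness, $\alpha_X=1$, as the critical case. However, we know of no characterization of the covariates for which recovery is possible against every continuous independent noise.

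This paper gives such characterizations when the law of $X$ is known. Theorem 3.1 is an integral test, with an explicit estimator, for Gaussian covariates comparable to stationary ones with a monotone spectral density. Theorem 3.4 treats two given coefficients and any covariate. Theorem 3.6 treats all centred Gaussian covariates, for $\beta$ Hölder of order greater than $1/2$. Section 4 returns to the Brownian design on a grid that MHCM use in their simulations.

## 2 General Hypotheses and Estimator

Let $C_0$ be the space of continuous functions on $\mathbb R$ that vanish at infinity, with the supremum norm $\|\cdot\|$. We write $\|x\|_F=\sup_{t\in F}|x(t)|$. The constant $C$ may change from line to line.

**General Hypotheses of FCM**

*(H1)* $X$ and $\epsilon$ are independent random elements of $C_0$.

*(H2)* $\beta\in C_0$.

The law $\nu$ of $\epsilon$ is arbitrary and unknown, and $P_{\beta,\nu}$ denotes the law of $(X,Y)$. We say that the *root-$n$ barrier* holds at $t_0$ if there are $c>0$ and a symmetric noise law $\nu$, with $\|\epsilon\|\le1$ almost surely, such that

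$$\inf_{\hat b}\ \sup_{\beta}\ P_{\beta,\nu}^{\otimes n}\big(|\hat b-\beta(t_0)|\ge cn^{-1/2}\big)\ge\tfrac14\qquad\text{for all }n\ge1 .$$

Here $\beta$ ranges over the Lipschitz functions in $C_0$, and the estimator $\hat b$ may depend on $\nu$. Such a noise satisfies the hypotheses of MHCM.

**The Estimator**

The construction uses two further hypotheses.

*(A1)* $X$ is centred Gaussian.

*(A2)* $K$ is a nondegenerate compact interval. There are $c_1,c_2>0$ and an even, positive, bounded, integrable function $f$, nonincreasing on $[0,\infty)$, such that

$$c_1\int|\hat\mu|^2f\ \le\ \mathbb E\langle\mu,X\rangle^2\ \le\ c_2\int|\hat\mu|^2f$$

for every finitely supported signed measure $\mu$ on $K$, where $\hat\mu(\xi)=\int e^{i\xi t}\mu(dt)$.

For $j\ge0$ put $r_j=(9^jf(3^{j+1}))^{1/3}$ and $\sigma_j=(3^{-j}r_j^3)^{1/2}$. Since $f$ is monotone, $\sum_jr_j=\infty$ is equivalent to

$$\int_1^\infty\Big(\frac{f(\xi)}{\xi}\Big)^{1/3}d\xi=\infty.\tag{2}$$

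A *triadic interval* of generation $j$ is $I=[k3^{-j},(k+1)3^{-j}]$ with $k\in\mathbb Z$. Its left and right thirds are $I^-$ and $I^+$. In sums over $I$, the letter $j$ denotes the generation of $I$.

Fix a smooth nonzero $\omega\ge0$, supported in $(1,3)$, with $\omega^2\le c_1/2$. Set

$$\psi(t)=\int_1^3\omega(\xi)\sin\big(\xi(\tfrac12-t)\big)d\xi,\qquad h_I(t)=\sigma_j\psi(3^jt-k).$$

The Schwartz function $\psi$ is positive on $[0,1/3]$ and odd about $1/2$. Hence, for some $\kappa>0$,

$$h_I\ge\kappa\sigma_j\text{ on }I^-,\qquad h_I\le-\kappa\sigma_j\text{ on }I^+,\qquad\sum_{I\text{ of generation }j}|h_I|\le C\sigma_j.\tag{3}$$

Parseval's identity on $[-\pi,\pi]$ gives

$$\sum_{I\text{ of generation }j}\langle\mu,h_I\rangle^2=\frac{\pi\sigma_j^2}{2}\int\omega(|\xi|)^2|\hat\mu(3^j\xi)|^2d\xi\le c_1\int_{3^j<|\xi|<3^{j+1}}|\hat\mu|^2f .$$

Summing over $j$, we obtain for $\mu$ as in *(A2)*

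$$\sum_I\langle\mu,h_I\rangle^2\le\mathbb E\langle\mu,X\rangle^2.\tag{4}$$

Let $Q\subset K$ be a triadic interval of generation at most $p$, and let $q\ge p$. Let $\mathcal I$ consist of the triadic subintervals of $Q$ of generations $p,\dots,q$. Suppose that the curves are observed on a closed set $F\subset K$ that meets every triadic subinterval of $Q$ of generation $q+1$.

By (4) and the Riesz theorem, the closed linear span of $\{X(t):t\in F\}$ contains a unique variable $\gamma_I$ with $\mathbb E[\gamma_IX(t)]=h_I(t)$ for $t\in F$. Let $t_I^\pm$ be the leftmost maximizer of $Y$ on $I^\pm\cap F$, and put

$$D_I=Y(t_I^-)-Y(t_I^+).$$

For a parameter $\tau>0$, we estimate the value of $\beta$ on $Q$ by $T/V$, where

$$T=\sum_{I\in\mathcal I}\frac{\sigma_j}{r_j}\,\gamma_I\tanh\Big(\frac{D_I}{\tau r_j}\Big),\qquad V=\sum_{I\in\mathcal I}\frac{\sigma_j}{\tau r_j^2}\big(h_I(t_I^-)-h_I(t_I^+)\big)\tanh'\Big(\frac{D_I}{\tau r_j}\Big).\tag{5}$$

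By (3), $V>0$. Differences of local maxima also appear in the morphological wavelets of Heijmans and Goutsias [2000]. We use them because they are summable across scales for every bounded function, as (8) below shows.

## 3 Asymptotic Properties

**Theorem 3.1.** *Assume (A1) and (A2).*

*(i) If (2) holds, there is a measurable map $\tilde\beta$, depending only on the law of $X$, such that*

$$\tilde\beta(X,Y)=\beta|_K\qquad P_{\beta,\nu}\text{-almost surely}$$

*for every $\beta\in C_0$ and every noise law $\nu$. It is obtained as a limit of the ratios $T/V$.*

*(ii) If (2) fails, the root-$n$ barrier holds at every interior point of $K$.*

We prepare the proof with one lemma for each part.

**Lemma 3.2.** *Assume (A1) and (A2), and let $A=r_p+\dots+r_q$. Then*

$$V\ge\frac{2\kappa|Q|}{\tau}\Big(A-\frac{6\|Y\|_Q}{\tau}\Big).\tag{6}$$

*Moreover, there is a random variable $B$ with values in $\beta(Q)$ such that $T-BV$ is centred and*

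$$\mathbb E(T-BV)^2\le|Q|A\big(1+C\|\beta\|_Q^2\,\tau^{-2}3^{-p/3}\big),\tag{7}$$

*where $C$ depends only on $f$ and $\omega$.*

**Proof.** Let $M_I=\max_{I\cap F}Y$. Each of the three thirds $I'$ of $I$ has $M_{I'}\le M_I$, so $|D_I|\le\sum_{I'}(M_I-M_{I'})$. Therefore

$$|I|\,|D_I|\le3\Big(|I|M_I-\sum_{I'}|I'|M_{I'}\Big).$$

The sum over $\mathcal I$ telescopes, which gives

$$\sum_{I\in\mathcal I}|I|\,|D_I|\le6|Q|\,\|Y\|_Q.\tag{8}$$

Now (6) follows from (3), (8), the identity $\sigma_j^2/r_j^2=|I|r_j$ and the bound $\tanh'x\ge1-|x|$.

By (4), we may realize $X$ on $K$ as $X'+\sum_{I\in\mathcal I}g_Ih_I$, where $g=(g_I)$ is standard normal and $g,X',\epsilon$ are independent. Then $\gamma_I=\mathbb E[g_I\mid X|_F,\epsilon]$.

Fix $X'$ and $\epsilon$, and regard $\chi_I=(\sigma_j/r_j)\tanh(D_I/(\tau r_j))$ as a function of $g$. Each $M_{I^\pm}$ is a Lipschitz maximum of affine functions of $g$, and any maximizer provides a subgradient. So $\chi_I$ is Lipschitz, and almost everywhere

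$$\partial_J\chi_I=\frac{\sigma_j}{\tau r_j^2}\big((\beta h_J)(t_I^-)-(\beta h_J)(t_I^+)\big)\tanh'\Big(\frac{D_I}{\tau r_j}\Big).$$

By the signs in (3), $\sum_I\partial_I\chi_I=BV$, where $B$ is a convex combination of the values $\beta(t_I^\pm)$. Thus $B\in\beta(Q)$.

For a Lipschitz vector field $\chi$, Gaussian integration by parts (Stein [1981]; Bellec and Zhang [2021]) shows that $\Delta=\sum_I(g_I\chi_I-\partial_I\chi_I)$ satisfies

$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=\mathbb E\sum_I\chi_I^2+\mathbb E\sum_{I,J}\partial_J\chi_I\,\partial_I\chi_J .$$

The first sum is at most $|Q|A$. For the second, fix $I$ of generation $j$ and sum over the $J$ of a generation $l\ge j$. By (3),

$$\sum_J|\partial_J\chi_I|\,|\partial_I\chi_J|\le C\|\beta\|_Q^2\,\frac{\sigma_j\sigma_l}{\tau r_j^2}\,\frac{\sigma_j\sigma_l}{\tau r_l^2}=C\|\beta\|_Q^2\,\tau^{-2}\,|I|r_j\,3^{-l}r_l .$$

Since $f$ is bounded, $\sum_{l\ge p}3^{-l}r_l\le C3^{-p/3}$. Using the symmetry in $I$ and $J$, we find that $\mathbb E\Delta^2$ is at most the right side of (7). Finally $T-BV=\mathbb E[\Delta\mid X|_F,\epsilon]$, and Jensen's inequality concludes. □

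For lower bounds we use the squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, writing random variables in place of their laws. It is subadditive over countable products and does not increase under measurable maps. The total variation distance is at most $H$.

Let $\Omega\subset\mathbb R^d$ be bounded, open, convex and symmetric. Let $\lambda(\Omega)$ be the minimum of $\frac12\|\nabla\phi\|_2^2$ over $\phi\in H_0^1(\Omega)$ with $\|\phi\|_2=1$, and let $\phi\ge0$ be the minimizer. A *ground state vector* of $\Omega$ is a random vector $z$ with the symmetric density $\phi^2$. This is the classical density of least Fisher information (Huber [1974]; Bickel [1981]). It satisfies

$$H^2(z+x,z)=\|\phi(\cdot-x)-\phi\|_2^2\le\|x\cdot\nabla\phi\|_2^2.\tag{9}$$

The right side equals $\pi^2x^2/4$ when $\Omega=(-1,1)$. Its mean is $2s^2\lambda(\Omega)$ when $x=sg$ with $g$ standard normal.

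**Lemma 3.3.** *Let $K$ be a compact interval. Suppose that a symmetric, uniformly bounded, continuous random function $Z$ on $K$, independent of $X$, satisfies*

$$H^2\big((X,Z+sX|_K),(X,Z)\big)\le Ms^2\qquad\text{for all }s\in\mathbb R,\tag{10}$$

*with $0<M<\infty$. Then the root-$n$ barrier holds at every interior point $t_0$ of $K$.*

**Proof.** After rescaling $Z$ and changing $M$, we have $\|Z\|_K\le1$. Let $\delta$ be the tent function supported on $K$ with peak $\delta(t_0)=1$, and take $\epsilon=\delta Z$. For $\beta=s\delta$ the response is $\delta(Z+sX)$. With $s=1/(2\sqrt{Mn})$, the samples of size $n$ under $\beta=0$ and $\beta=s\delta$ are within $1/2$ in total variation. So the two probabilities of an error of at least $s/2$ add up to at least $1/2$. □

**Proof of Theorem 3.1.** *(i)* Fix a triadic $Q\subset K$ of generation $p$, and take $F=K$ and $\tau=1$. By (2) we can choose $q=q_m$ so that $A\ge m^2$.

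By (7), the second moments of $(T-BV)/A$ are summable in $m$, so this ratio tends to zero almost surely. By (6), $\liminf_mV/A\ge2\kappa|Q|$. Hence, almost surely for all $Q$ at once,

$$b_Q:=\limsup_{m\to\infty}T/V\in\beta(Q).$$

For each rational $t$ in the interior of $K$, $b_Q\to\beta(t)$ as $Q$ shrinks to $t$. We define $\tilde\beta$ as the continuous extension of these limits, and as $0$ when there is none.

*(ii)* Let $G$ be a centred stationary Gaussian process with spectral density $c_2f$. By *(A2)* we can realize it so that $(G-X)|_K$ is centred and independent of $X$. Then $X(t)=\mathbb E[G(t)\mid X]$ for $t\in K$.

Write $G=\sum_{j\ge0}G_j$, where $G_0$ carries the frequencies $|\xi|\le1$ and $G_j$ those with $3^{j-1}<|\xi|\le3^j$. Put $\rho_j=(3^j\operatorname{Var}G_j(0))^{1/3}$. We have $\rho_j\le Cr_{j-2}$ for $j\ge2$, so $\sum_j\rho_j<\infty$.

Take a real Schwartz function $\Phi$ whose Fourier transform equals $1$ on $[-1,1]$ and is supported in $(-\pi,\pi)$. Poisson summation gives $e^{i\xi t}=\sum_ke^{i\xi k}\Phi(t-k)$ for $|\xi|\le1$. It follows that, in quadratic mean for each $t\in K$,

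$$X(t)=\sum_{j\ge0}\sum_{k\in\mathbb Z}x_{jk}\Phi(3^jt-k),\qquad x_{jk}=\mathbb E[G_j(k3^{-j})\mid X].$$

Let $w_{jk}=\rho_j(1+|k|3^{-j})$. Then

$$\sum_{j,k}\frac{\mathbb Ex_{jk}^2}{w_{jk}^2}\le3\sum_j\rho_j<\infty,\qquad\sup_{t\in K}\sum_kw_{jk}|\Phi(3^jt-k)|\le C\rho_j.\tag{11}$$

For a bounded array $z$, the series $Lz=\sum_{j,k}z_{jk}w_{jk}\Phi(3^j\cdot-k)$ therefore converges uniformly on $K$, and $\|Lz\|_K\le C\sup|z_{jk}|$. The array $x/w$ is almost surely bounded, so $X|_K=L(x/w)$ almost surely.

Take $Z=Lz$, where the $z_{jk}$ are independent ground state variables of $(-1,1)$. Then $Z+sX|_K=L(z+sx/w)$. Conditioning on $X$ and using (9) and (11), we obtain (10). Lemma 3.3 concludes. □

### 3.1 Comments about the Hypotheses

**Hypotheses (H1) and (H2):** Part (i) needs no moment, centring or smoothness of the noise, and no smoothness of $\beta$ beyond continuity. Independence cannot simply be dropped, since $\beta X+\epsilon=\beta'X+(\epsilon+(\beta-\beta')X)$.

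**Hypothesis (A2):** It holds for Matérn processes, where $f(\xi)=(1+\xi^2)^{-s-1/2}$, and (2) then means $s\le1/2$. It also holds for Brownian motion on a compact interval $K\subset(0,\infty)$, with $f(\xi)=(1+\xi^2)^{-1}$, because both RKHS norms are equivalent to that of $H^1(K)$.

**Condition (2):** If $f(\xi)\asymp\xi^{-2}(\log\xi)^{-a}$ at infinity, one curve suffices exactly when $a\le3$. When (2) fails, the exponent in part (ii) is sharp. Indeed, pointwise least squares attains the rate $n^{-1/2}$ for centred noise of finite variance.

The Cameron–Martin theorem might suggest another criterion: that recovery fails when the paths of $X$ lie in some RKHS of continuous functions. The existence of an RKHS containing the paths is studied by Steinwart [2024]. This guess is wrong for $2<a\le3$.

To see this, repeat the last proof with $\rho_j=(3^j\operatorname{Var}G_j(0))^{1/4}$. For $a>2$ we have $\sum_j\rho_j^2<\infty$. So $x/w\in\ell^2$ almost surely, and $\sum_{j,k}w_{jk}^2\Phi(3^jt-k)^2$ converges uniformly on $K$. Thus $L(\ell^2)$ is an RKHS with a continuous kernel that contains the paths, although for $a\le3$ no continuous noise can hide them.

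### 3.2 Further Results

We first drop both *(A1)* and *(A2)*. The *walk generated by* a random element $\xi$ of a separable Banach space is $S_k=s_1\xi_1+\dots+s_k\xi_k$, with $S_0=0$. Here the $\xi_i$ are copies of $\xi$, the $s_i$ are uniform signs, and all are independent.

**Theorem 3.4.** *Let $X$ have any law on $C_0$. Let $\beta,\beta'\in C_0$, and let $(S_k)$ be the walk generated by $(\beta-\beta')X$. The laws $P_{\beta,\nu}$ and $P_{\beta',\nu'}$ are mutually singular for all $\nu,\nu'$ if and only if*

$$\mathbb P(S_1,\dots,S_k\in\mathcal K)^{1/k}\to0\qquad\text{for every compact }\mathcal K\subset C_0.\tag{12}$$

*If (12) fails, singularity fails for some symmetric, compactly supported $\nu=\nu'$.*

The next lemma supplies a substitute for the unknown noise density.

**Lemma 3.5.** *Let $(S_k)$ be generated by $\xi$, let $\mathcal K$ be compact, and suppose that*

$$\limsup_k\mathbb P(S_1,\dots,S_k\in\mathcal K-\mathcal K)^{1/k}<\rho .$$

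*Then there is a Borel function $u$ such that $\mathbb P(u(y+e\xi)\ge u(y))\le2\rho$ for all $y\in\mathcal K$ and $e=\pm1$.*

**Proof.** Let $u(y)=\sum_{k\ge0}\rho^{-k}\,\mathbb P(y+S_0,\dots,y+S_k\in\mathcal K)$, which is finite by hypothesis. For $y\in\mathcal K$, the Markov property gives $u(y)=1+\rho^{-1}\mathbb Eu(y+S_1)$. Hence $u(y)\ge1$ and $\mathbb Eu(y+e\xi)\le2\rho\,u(y)$. Markov's inequality concludes. □

**Proof of Theorem 3.4.** Put $\delta=\beta-\beta'$ and assume (12). Given $\rho>0$, choose a compact $\mathcal K$ of mass at least $1-\rho$ under both $\nu$ and $\nu'$. Apply Lemma 3.5 to $\xi=\delta X$. The event $\{u(Y-\beta X)>u(Y-\beta'X)\}$ has probability at least $1-3\rho$ under $P_{\beta,\nu}$ and at most $3\rho$ under $P_{\beta',\nu'}$. As $\rho$ is arbitrary, the laws are singular.

The converse is an entropy argument in the manner of Donsker and Varadhan [1975]. If (12) fails, there is a compact $\mathcal K\ni0$ such that $E_m=\{S_1,\dots,S_m\in\mathcal K\}$ has probability at least $e^{-Cm}$ for infinitely many $m$. Let $\Pi$ be the law of $\zeta_i=(s_i,X_i)$, and work conditionally on $E_m$. The relative entropy $\mathrm{KL}$ of $(\zeta_1,\dots,\zeta_m)$ with respect to $\Pi^{\otimes m}$ is then at most $Cm$.

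By compactness, we can round $S_m$ to a variable $\hat S$ with at most $e^m$ values and with $\|\hat S-S_m\|\le\eta_m$, where $\eta_m\to0$. Conditioning further on $\hat S$ raises the mean relative entropy by at most $m$.

Let $k$ be an independent uniform index in $\{1,\dots,m\}$, and set

$$y=S_{k-1},\qquad y'=\hat S-(S_m-S_k).$$

Given $k$, the variable $y$ is a function of $(\zeta_i)_{i<k}$, and $y'$ is a function of $\hat S$ and $(\zeta_i)_{i>k}$. Apply the chain rule forwards for $y$, and backwards given $\hat S$ for $y'$. By convexity of relative entropy,

$$\mathrm{KL}\big(\mathcal L(y,\zeta_k)\,\|\,\mathcal L(y)\otimes\Pi\big)\le C,\qquad\mathrm{KL}\big(\mathcal L(y',\zeta_k)\,\|\,\mathcal L(y')\otimes\Pi\big)\le C+1,\tag{13}$$

where $\mathcal L$ denotes the law.

The laws of $\zeta_k$ have bounded relative entropy, so they are tight. Also $y\in\mathcal K$, and $y'$ is within $\eta_m$ of $y+s_k\delta X_k\in\mathcal K$. Along a subsequence we therefore get a limit in law $(y,y',(s,x))$ with $y,y'\in\mathcal K$ and $y'=y+s\delta x$. By lower semicontinuity, the limit still satisfies (13).

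Let $\nu$ be the average of the laws of $y,-y,y',-y'$. By (13), the laws of $(x,y)$ and $(x,y')$ are absolutely continuous with respect to $P_{0,\nu}$. Choose a sign $e$ with $\mathbb P(s=e)>0$. Given $s=e$, the law of $(x,y')=(x,y+e\delta x)$ is absolutely continuous with respect to both $P_{0,\nu}$ and $P_{e\delta,\nu}$. These two laws are thus not singular. Adding $\beta'X$ to the response if $e=1$, or $\beta X$ if $e=-1$, gives the claim. □

For Gaussian covariates one constant decides the question. Let $G$ be a centred Gaussian element of a separable Banach space, and let $W$ be the Brownian motion in that space with $W_1$ distributed as $G$. Define

$$\Lambda(G)=\sup_{\theta>0}\ -\frac1\theta\log\mathbb P\Big(\sup_{v\le\theta}\|W_v\|\le1\Big)\in[0,\infty].$$

This is the constant associated with Chung's law of the iterated logarithm (de Acosta [1983]). In finite dimension, Smirnov and Vershynin [2026] relate the confinement of random walks to Fisher information and Dirichlet eigenvalues. Below, restrictions of $X$ carry the supremum norm.

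**Theorem 3.6.** *Assume (A1) only, and let $t_0\in\mathbb R$.*

*(i) Suppose that $\Lambda(X|_K)=\infty$ for every compact interval $K$ with $t_0$ in its interior. Then one measurable function of $(X,Y)$ equals $\beta(t_0)$ almost surely, for every $\nu$ and every $\beta\in C_0$ that is Hölder of some order $\alpha>1/2$ near $t_0$.*

*(ii) Otherwise the root-$n$ barrier holds at $t_0$.*

**Proof.** We use four standard properties.

- (P1) By scaling, $\mathbb P(\sup_{v\le\theta}\|W_v\|\le R)\le e^{-\theta\Lambda(G)/R^2}$.
- (P2) By Anderson's inequality, adding an independent centred Gaussian element does not decrease $\Lambda$.
- (P3) $\Lambda(X|_K)$ is the supremum of $\Lambda(X|_F)$ over finite $F\subset K$. This follows from continuity of the paths and an exchange of suprema.
- (P4) Let $G=\sum_{i\le d}g_ie_i$, with $g$ standard normal and the $e_i$ linearly independent. Then $\Lambda(G)=\lambda(\Omega)$, where $\Omega=\{x:\|\sum x_ie_i\|<1\}$.

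For (P4), the confinement probability is submultiplicative in $\theta$, by Anderson's inequality and the Markov property. So the supremum defining $\Lambda$ is the limit as $\theta\to\infty$, which is the principal Dirichlet eigenvalue.

*(ii)* Suppose that $\Lambda=\Lambda(X|_K)<\infty$. Expand $X|_K=\sum_ig_ie_i$ in an orthonormal basis of its RKHS; the series converges uniformly almost surely. For a finite index set $B$, let $\Omega_B$ be the domain attached to $(e_i)_{i\in B}$ by (P4). By (P2), $\lambda(\Omega_B)\le\Lambda$. If the basis is finite, (9) gives (10) at once, so assume that it is infinite.

Let $\phi_d$ be the minimizer on $\Omega_{\{1,\dots,d\}}$, and put $c_{d,i}=\frac12\|\partial_i\phi_d\|_2^2$. Then $\sum_{i\le d}c_{d,i}\le\Lambda$. Along a subsequence, $c_{d,i}\to\bar c_i$ for every $i$, with $\sum_i\bar c_i\le\Lambda$.

For $B\subset\{1,\dots,d\}$, every section of $\Omega_{\{1,\dots,d\}}$ parallel to $\mathbb R^B$ lies in a translate of $2\Omega_B$. Applying the definition of $\lambda$ on each section and integrating gives $\sum_{i\in B}c_{d,i}\ge\lambda(\Omega_B)/4$. Hence

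$$\lambda(\Omega_B)\le4\sum_{i\in B}\bar c_i .$$

Split the indices into consecutive finite blocks $B_1,B_2,\dots$ with $\sum_{i\in B_l}\bar c_i\le8^{-l}$ for $l\ge2$. Take independent ground state vectors $(z_i)_{i\in B_l}$ of the domains $\Omega_{B_l}$, and put

$$Z=\sum_l2^{-l}\sum_{i\in B_l}z_ie_i .$$

This function is symmetric, continuous and bounded by $1$. Adding $sX$ amounts to shifting $z_i$ by $2^lsg_i$ for $i\in B_l$. So (9) gives (10) with $M=2\sum_l4^l\lambda(\Omega_{B_l})<\infty$, and Lemma 3.3 applies.

*(i)* Let $m$ be a large integer and $\eta=m^{-7}$. Let $K_m$ be the interval of length $\eta$ centred at $t_0$. By (P3), there are a finite $F\subset K_m$ and $R\ge m$ such that

$$\Lambda(X|_F)=25m^3R^2 .$$

*Step 1: tests between constant slopes.* Let $\mathcal K$ be the closed ball of radius $2R$ in $\mathbb R^F$, and let $W$ be the $C_0$-valued Brownian motion associated with $X$. The bridges of $W$ between integer times are independent of one another and of $(W_i)_{i\in\mathbb N}$. For large $m$, each stays in the ball of radius $mR$ with probability at least $1/2$. For $s\ge1/m$, (P1) therefore gives

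$$2^{-k}\,\mathbb P\Big(\max_{i\le k}\|sW_i\|_F\le4R\Big)\le\mathbb P\Big(\sup_{v\le k}\|W_v\|_F\le5mR\Big)\le e^{-mk}.$$

So Lemma 3.5 applies to $\xi=sX|_F$ with $\rho=3e^{-m}$. Call the resulting function $u_s$.

*Step 2: artificial noise that hides the variation of $\beta$.* Let $e_{lk}$ be the Faber–Schauder functions of $K_m$. Level $0$ consists of the two affine functions equal to $1$ at one endpoint and $0$ at the other. Level $l\ge1$ consists of $2^{l-1}$ non-overlapping tents of height $1$.

Let $Z_{lk}$ be independent ground state vectors of the domain attached to $X|_F$ by (P4), viewed as elements of the unit ball of $\mathbb R^F$. On $F$ put

$$Z=R\sum_{l,k}(l+2)^{-2}e_{lk}Z_{lk},\qquad Y^*=Y+Z,$$

with pointwise products. Then $\|Z\|_F\le R$.

Let $\mathcal G=\eta\mathbb Z\cap[-m,m]$, and let $b_0\in\mathcal G$ be nearest to $\beta(t_0)$. We may assume $\alpha\le1$. For large $m$ we have $\beta-b_0=\sum a_{lk}e_{lk}$ on $K_m$, with $|a_{lk}|\le C(2^{-l}\eta)^\alpha$ and $C$ depending on $\beta$. Adding $(\beta-b_0)X$ to $Z$ amounts to shifting each $Z_{lk}$ by $(l+2)^2a_{lk}X/R$. By (9), and since $\alpha>1/2$,

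$$H^2\big((X,Z+(\beta-b_0)X|_F),(X,Z)\big)\le50m^3\sum_{l,k}(l+2)^4a_{lk}^2\le Cm^3\eta^{2\alpha}\le Cm^{-4}.$$

Condition on $\epsilon$ and take $m\ge\|\epsilon\|$. Up to $Cm^{-2}$ in total variation, we may then assume that $Y^*=b_0X+y$ on $F$, where $y=\epsilon+Z$ lies in $\mathcal K$ and is independent of $X$.

*Step 3: selection.* For $b,b'\in\mathcal G$ with $s=|b-b'|\ge1/m$, say that $b$ beats $b'$ if

$$u_s(Y^*-bX|_F)>u_s(Y^*-b'X|_F).$$

Let $\hat b_m$ be the least point of $\mathcal G$ that beats every point at distance at least $1/m$ from it, or $0$ if there is none. If $b_0$ has this property, then $|\hat b_m-b_0|<1/m$, because two points cannot beat each other.

Since $\mathcal G$ has at most $3m^8$ points, Steps 1 and 2 give, for all large $m$,

$$\mathbb P\big(|\hat b_m-\beta(t_0)|>2/m\ \big|\ \epsilon\big)\le Cm^{-2}+18m^8e^{-m}.$$

By the Borel–Cantelli lemma, $\hat b_m\to\beta(t_0)$ almost surely. The construction involves neither $\beta$, $\alpha$ nor $\nu$. To remove the artificial noise, take the median of $\limsup_m\hat b_m$ over it, with $(X,Y)$ fixed. By Fubini's theorem this median equals $\beta(t_0)$ almost surely. □

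## 4 Brownian Curves on a Grid

Let $X$ coincide on $[0,1]$ with a standard Brownian motion, as in the simulations of MHCM. Theorem 3.1, applied on $[a,1]$ with $a\downarrow0$, shows that one fully observed pair determines $\beta$ on $[0,1]$. Quadratic covariation already suggests this special case. The next result gives the exact order of the gain that remains on a grid.

**Theorem 4.1.** *Suppose that $\beta$ equals a constant $b\in[-1,1]$ on $[0,1]$ and that $\|\epsilon\|\le1$. Let $n$ independent pairs be observed at the points $i/N$, $0\le i\le N$, and put $v=(n\log^3N)^{-1/2}$. There are absolute constants $c,C,N_0>0$ such that, for all $n\ge1$ and $N\ge N_0$:*

*(i) some estimator satisfies $\mathbb P(|\hat b-b|>Cv)\le1/10$ for all such $b$ and $\nu$;*

*(ii) for some symmetric noise law of this kind, every estimator satisfies $\mathbb P(|\hat b-b|\ge cv)\ge1/4$ for some $b$.*

**Proof.** *(i)* Take $Q=K=[1/3,2/3]$ and $f(\xi)=(1+\xi^2)^{-1}$, so that $r_j\asymp1$. Let $F$ be the set of grid points in $K$. Let $q$ be the largest integer with $3^{q+1}\le N$, and let $p=\lceil q/2\rceil$. Then $A\asymp\log N$.

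Put $\ell=240(1+\mathbb E\|X\|_Q)$ and $\tau=\ell/A$. Compute (5) for each pair, and set $\hat b=\sum_iT_i/\sum_iV_i$.

By Markov's inequality, $n^{-1}\sum_i\|Y_i\|_Q\le\ell/12$ with probability at least $19/20$. On this event, (6) gives $\sum_iV_i\ge\kappa|Q|nA^2/\ell$.

In Lemma 3.2 we now have $B=b$, and $A^23^{-p/3}$ is bounded. So $\sum_i(T_i-bV_i)$ is centred with variance at most $CnA$. Chebyshev's inequality gives $|\hat b-b|\le C(nA^3)^{-1/2}$ with probability at least $9/10$.

*(ii)* Let $J=\lceil\log_2N\rceil$, and let $e_{lk}$ be the Faber–Schauder functions of $[0,1]$. Lévy's construction gives

$$X=\sum_{l\le J}\sum_kx_{lk}e_{lk}+X',\qquad\sum_k\mathbb Ex_{lk}^2\le1,\qquad\mathbb EX'(t)^2\le1/N .$$

Take independent ground state variables $z_{lk},z_t$ of $(-1,1)$. At each grid point $t$ put

$$\epsilon(t)=\frac1{2(J+1)}\sum_{l\le J}\sum_kz_{lk}e_{lk}(t)+\frac{z_t}2 .$$

Extend $\epsilon$ piecewise linearly so that it vanishes outside $[-1,2]$. It is symmetric, and $\|\epsilon\|\le1$.

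Adding $bX$ on the grid amounts to shifting $z_{lk}$ by $2(J+1)bx_{lk}$ and $z_t$ by $2bX'(t)$. By (9), the squared Hellinger distance between the samples with slopes $0$ and $b$ is at most $\pi^2nb^2((J+1)^3+2)$. Take $b$ to be a small constant times $v$, and conclude as in Lemma 3.3. □

For this covariate, the process $W$ of Section 3.2 is the Brownian sheet. The cube of the logarithm matches its small ball rate $\varepsilon^{-2}\log^3(1/\varepsilon)$, due to Talagrand [1994], although our proofs do not use that result.

## 5 Conclusions

For a centred Gaussian covariate and a coefficient that is Hölder of order greater than $1/2$, there are only two possibilities at each point. Either one curve gives the coefficient exactly, whatever the independent continuous noise, or some bounded noise prevents every method from beating the rate $n^{-1/2}$. Under *(A2)* this holds for all continuous coefficients, and the integral test (2) decides between the two cases.

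Two questions remain open. We do not know whether Theorem 3.6(i) extends to coefficients that are merely continuous. Our estimators also use the law of $X$, and we have not studied how to adapt to it.

## References

Barndorff-Nielsen, O. E., and Shephard, N. (2004). Econometric analysis of realized covariation: high frequency based covariance, regression, and correlation in financial economics. *Econometrica*, 72(3), 885-925.

Bellec, P. C., and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics*, 49(4), 1864-1903.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *The Annals of Statistics*, 9(6), 1301-1309.

Bolin, D., and Wallin, J. (2024). Spatial self-confounding: smoothness-related estimation bias in spatial regression models. arXiv preprint.

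Datta, A., and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

de Acosta, A. (1983). Small deviations in the functional central limit theorem with applications to functional laws of the iterated logarithm. *The Annals of Probability*, 11(1), 78-101.

Donsker, M. D., and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28, 1-47.

Heijmans, H. J. A. M., and Goutsias, J. (2000). Nonlinear multiresolution signal decomposition schemes, II: morphological wavelets. *IEEE Transactions on Image Processing*, 9(11), 1897-1913.

Huber, P. J. (1974). Fisher information and spline interpolation. *The Annals of Statistics*, 2(5), 1029-1033.

Manrique, T., Crambes, C., and Hilgert, N. (2018). Ridge regression for the functional concurrent model. *Electronic Journal of Statistics*, 12(1), 985-1018.

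Manrique, T., Hilgert, N., Crambes, C., and Mas, A. (MHCM). Ridge regression for the functional concurrent model. Short paper, INRA and Montpellier University.

Smirnov, G., and Vershynin, R. (2026). Discrepancy and Fisher information. arXiv:2605.13107.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9(6), 1135-1151.

Steinwart, I. (2024). When does a Gaussian process have its paths in a reproducing kernel Hilbert space? arXiv:2407.11898.

Talagrand, M. (1994). The small ball problem for the Brownian sheet. *The Annals of Probability*, 22(3), 1331-1354.
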